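\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,square]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\title{Learning Random Automata by Path Switching\\and Orthogonal Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cheng proved that a binary automaton with independent uniform transitions can
be learned in polynomial time from uniform words that carry only their
acceptance bit. For each fixed $\beta>0$, the guarantee covers all but an
$o(n^{-\beta})$ fraction of the $n$-state transition tables, with arbitrary
start state, accepting set and word length. We give a short, self-contained
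proof of this theorem at full strength.

A sign-reversing involution shows that, away from small closed sets, the
$O(\log n)$-step kernels on states and on pairs of states have very small
$2\times2$ minors. Together with a birthday estimate, this makes functions of
the hidden state detectable from the last few letters read. The learner then
repeats a single operation, an orthogonal projection, from the end of the word
to its beginning. It never identifies a state or a transition.
\end{abstract}

\section{Introduction}
A finite automaton reads a random word and reports only whether it accepts.
Fish and Reyzin~\cite{FR} asked whether such reports allow efficient prediction
when the automaton is itself random. Cheng~\cite{Cheng} showed that they do,
and we know of no other proof. That argument reconstructs the recurrent part of
the automaton. It estimates products of tests on a hidden state, shows that a
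dictionary of such products is well conditioned, and decodes the states and
transitions. Tables with a small closed component need a second learner, which
is analyzed through a resampled table.

We show that prediction needs none of these steps. It follows from one
inequality, which in turn follows from a spectral property of the table. We
prove that property by an exact cancellation, directly at the required
confidence and with the small closed components in place.

\paragraph{Model.}
A table $f$ consists of two maps $f_0,f_1:[n]\to[n]$. Its $2n$ \emph{cells} are
the pairs $(x,a)$, and their contents $f_a(x)$ are independent and uniform.
Reading a word $w$ from $x$ leads to the state $f_w(x)$, and words act on tuples
coordinatewise. A start $s$ and a sign function $\xi:[n]\to\{-1,1\}$, positive
on the accepting set, define the target $F(w)=\xi(f_w(s))$ on $\{0,1\}^m$. An
example is a pair $(W,F(W))$ with $W$ uniform. The risk of a predictor is the
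fraction of $\{0,1\}^m$ on which it differs from $F$. All random words are
uniform, and $n\ge2$.

\begin{theorem}[Learning from acceptance bits; Cheng~\cite{Cheng}]\label{thm:main}
Let $\beta>0$. There are an algorithm $\mathcal A_\beta$ and sets
$\mathcal G_{n,\beta}$ of tables, of probability $1-o(n^{-\beta})$, such that
the following holds for all $f\in\mathcal G_{n,\beta}$, all $s$ and $\xi$, all
$m\ge1$ and all $\epsilon,\gamma\in(0,1/2)$. Given only $n,m,\epsilon,\gamma$
and independent examples, $\mathcal A_\beta$ returns a predictor of risk at most
$\epsilon$ with probability at least $1-\gamma$. The numbers of examples and of
bit operations are bounded by a polynomial in $n,m,1/\epsilon,\log(2/\gamma)$
that depends only on $\beta$.
\end{theorem}

\paragraph{How the proof goes.}
Outside the small closed sets, the walk of one state has a single slowly
decaying mode. So does the walk of two distinct states under a common word, and
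the two decay rates differ (Section~\ref{sec:kernels}). Hence a function of the
current state that vanishes on the small closed sets is either small in mean
square or correlated with the last few letters (Section~\ref{sec:detect}).

The learner keeps a linear space of functions of the unread suffix. On moving
one letter to the left, it retains the directions that correlate with the
preceding few letters, together with everything computed by automata of bounded
size. The discarded directions carry little of the target, and the losses add by
Pythagoras' theorem (Sections~\ref{sec:sweep} and~\ref{sec:cost}).

The two appendices contain all the estimates over the random table. Apart from
elementary inequalities, including those of Markov and Hoeffding, we use two
outside facts. A nonnegative square matrix has a nonzero nonnegative left
eigenvector for its spectral radius (Perron--Frobenius). A consistent rational
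linear system can be solved in a number of bit operations polynomial in its
size~\cite{Edmonds}.

\section{States and pairs under a common word}\label{sec:kernels}
Fix $\beta$ and put
\[
\begin{gathered}
 r=\lceil\beta\rceil+29,\qquad K=r+8,\qquad C=2^{K+2}(K+1)^4,\\
 R=C\lceil\log_2n\rceil,\qquad D=2R.
\end{gathered}
\]
A state is \emph{trapped} if at most $K$ states, itself included, are reachable
from it. Otherwise it is \emph{free}. A tuple is \emph{live} if its coordinates
are free and distinct. Successors of trapped states are trapped and equal states
stay equal, so a tuple that is not live never becomes live.

Let $P$ be the transition kernel of one uniform letter, restricted to free
states. Let $Q$ be the kernel of one common uniform letter, restricted to live
ordered pairs. Both are substochastic, and the $(x,y)$ entry of the $t$th power
of either is $\Pr_{|w|=t}[f_w(x)=y]$. Write $\sigma$ and $\rho$ for the spectral
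radii of $P$ and $Q$. For matrices, $\|\cdot\|_\infty$ is the operator norm
induced by the maximum norm.

\begin{proposition}[One slow mode in each kernel]\label{prop:spectral}
With probability $1-o(n^{-\beta})$ the table has a live pair and satisfies, for
every integer $k\ge1$,
\begin{gather}
 \|P^{kD}(P-\sigma I)\|_\infty\le2n^{-3k},\qquad
 \|Q^{kD}(Q-\rho I)\|_\infty\le2n^{-3k},\label{eq:decay}\\
 \sigma-\rho\ge\frac1{2n^2}.\label{eq:gap}
\end{gather}
\end{proposition}

Let $\mathcal G_{n,\beta}$ be the set of these tables. One of them is fixed
throughout Sections~\ref{sec:detect}--\ref{sec:cost}.

\paragraph{Why a single mode survives.}
A $2\times2$ minor of $P^R$ or $Q^R$ compares the two ways of joining two starts
to two ends. Suppose that at some step the walks read cells that are read
nowhere else. Exchange the contents of those cells, and exchange the remaining
letters of the two words. The two ends trade places, while the probability of
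the configuration stays the same. Such configurations therefore cancel in the
second moment of the minor, and the others are rare
(Appendix~\ref{app:switch}). Small minors give \eqref{eq:decay}. The gap
\eqref{eq:gap} arises because a pair can also stop being live by meeting
(Appendix~\ref{app:spectrum}).

\section{Detecting a hidden function from the last letters}\label{sec:detect}
We subtract Gram matrices at two consecutive lengths, an idea taken from
\cite{Cheng}. Here the subtraction occurs only in the analysis, and only a
lower bound on the difference is needed.

\begin{proposition}[Detection by a short suffix]\label{prop:detect}
Let $k\ge1$ and $L=2kD+1$. Let $U$ be a uniform word of any length $j\ge0$, let
$Z$ consist of its last $\min(j,L)$ letters, and put $X=f_U(s)$. Every
$g:[n]\to[-1,1]$ that vanishes on the trapped states satisfies
\[
 \big(\E[g(X)^2]\big)^2\le
 2n^3\Big(\E\big[\E[g(X)\mid Z]^2\big]+4n^{-3k}\Big).
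\]
\end{proposition}

\begin{proof}
If $j<L$, then $Z$ determines $X$ and the claim is immediate. Assume $j\ge L$.
Put $l=kD$ and $\eta=2n^{-3k}$, and define the $n\times n$ matrices
\[
 G_t(x,y)=\E_{|w|=t}\,g(f_w(x))g(f_w(y)),\qquad H_t=G_{t+1}-\rho G_t.
\]
Each $G_t$ is positive semidefinite. Its entries lie in $[-1,1]$ and vanish
when either state is trapped.

\emph{Diagonal entries.} For free $x$ we have $G_t(x,x)=(P^tg^2)(x)$. For
$t\ge l$, \eqref{eq:decay} therefore gives
$\sigma G_t(x,x)\le G_{t+1}(x,x)+\eta$, and this is trivial for trapped $x$.
Since $0\le\rho<\sigma\le1$, \eqref{eq:gap} yields
\begin{equation}\label{eq:diagonal}
 H_t(x,x)\ge\Big(1-\frac\rho\sigma\Big)G_{t+1}(x,x)-\eta
 \ge\frac{G_{t+1}(x,x)}{2n^2}-\eta .
\end{equation}

\emph{Off-diagonal entries.} A pair that is not live is diagonal or has a
trapped coordinate. On such pairs $G_l\ge0$ and $H_l\ge-\eta$. Conditioning on
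the first letter, or on the first $l$ letters, thus gives two inequalities
between functions on live pairs:
\[
 G_{l+1}\ge QG_l,\qquad H_{2l}\ge Q^lH_l-\eta .
\]
Together with \eqref{eq:decay} they give
$H_{2l}\ge Q^l(Q-\rho I)G_l-\eta\ge-2\eta$ on live pairs. The other
off-diagonal entries of $H_{2l}$ are zero.

Let the row vector $\lambda$ be the law of the state after the first $j-L$
letters of $U$. Positive semidefiniteness of $G_{2l}$ and the entrywise bounds
show that
\[
 \E\big[\E[g(X)\mid Z]^2\big]=\lambda G_L\lambda^\top
 \ge\lambda H_{2l}\lambda^\top
 \ge\frac1{2n^2}\sum_x\lambda_x^2G_L(x,x)-2\eta .
\]
Finally, $\E[g(X)^2]=\sum_x\lambda_xG_L(x,x)$. By Cauchy--Schwarz and
$0\le G_L(x,x)\le1$, its square is at most $n\sum_x\lambda_x^2G_L(x,x)$.
\end{proof}

\section{Building the predictor from right to left}\label{sec:sweep}
We may round $\epsilon$ and $\gamma$ down to powers of two. Put
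$\theta=\epsilon/(4nm)$, let $k$ be the least positive integer with
$10n^{3-3k}\le\theta^4$, and set
\[
 L=2kD+1,\qquad \tau=2^{-L}n^{-2k}.
\]
At position $j\in\{0,\ldots,m\}$ we work with real functions of a suffix
$v\in\{0,1\}^{m-j}$, with inner product $\langle h,h'\rangle=\E_vh(v)h'(v)$ and
norm $\|\cdot\|$. Three kinds of function occur.

The \emph{response} of a state $x$ is $\varphi_{j,x}(v)=\xi(f_v(x))$. For a word
$z$ of length $\min(j,L)$, the \emph{window response} is
\[
 h_{j,z}(v)=\E_{|u|=j}\big[\ind\{u\text{ ends in }z\}\,F(uv)\big].
\]
Both have norm at most one, and $h_{0,\varnothing}=F$. The \emph{small tests}
are the indicators $v\mapsto\ind\{f'_v(p)=p'\}$, where $f'$ is any table on $[K]$
and $p,p'\in[K]$. There are at most $K^{2K+2}$ of them, and the learner can list
them. Their span contains the response of every trapped state, because the
states reachable from it can be relabeled and padded to form a table on $[K]$.

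The learner builds spaces $\cV_m,\ldots,\cV_0$. The first is the span of the
small tests on the empty word, which is all of $\mathbb R$. Given $\cV_{j+1}$,
define
\[
 \cE_j=\{e:\ e(0\,\cdot)\in\cV_{j+1}\text{ and }e(1\,\cdot)\in\cV_{j+1}\},
\]
and let $\Pi_j$ be the orthogonal projection onto $\cE_j$. The learner computes
estimates $\widehat h_{j,z}\in\cE_j$ of $\Pi_jh_{j,z}$. It takes $\cV_j$ to be
the span of these estimates and the small tests. Fixing the first letter of a
small test gives another small test, so $\cV_j\subseteq\cE_j$.

\begin{center}
\fbox{\begin{minipage}{.94\linewidth}
\textbf{Algorithm 1. Learning by a backward sweep.}
The batch sizes and the estimator are given in Section~\ref{sec:cost}.
\begin{enumerate}
\item For $j=m-1,\ldots,0$, draw a fresh batch and estimate $\Pi_jh_{j,z}$ for
every $z$. Let $\cV_j$ be spanned by the estimates and the small tests.
\item Form the candidate that accepts $w$ exactly when
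$\widehat h_{0,\varnothing}(w)>0$.
\item Perform Steps 1 and 2 independently $J=\log_2(2/\gamma)$ times. Return a
candidate with the fewest mistakes on one further batch.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{lemma}[The losses add]\label{lem:sweep}
If $\|\widehat h_{j,z}-\Pi_jh_{j,z}\|\le\tau$ for all $j<m$ and all $z$, then the
candidate has risk at most $\epsilon/2$.
\end{lemma}

\begin{proof}
Put $d_j=\E_{|u|=j}\operatorname{dist}(F(u\,\cdot),\cV_j)^2$, so that $d_m=0$.
Fix $j<m$, and take $U,Z,X$ as in Proposition~\ref{prop:detect}. Then
$F(U\,\cdot)=\varphi_{j,X}$. By the definition of $\cE_j$, the mean squared
distance from this function to $\cE_j$ is $d_{j+1}$. Let $\psi_x$ be the
projection of $\varphi_{j,x}$ onto the orthogonal complement of $\cV_j$ in
$\cE_j$. Pythagoras' theorem gives
\begin{equation}\label{eq:loss}
 d_j=d_{j+1}+\sum_x\Pr[X=x]\,\|\psi_x\|^2 .
\end{equation}

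Fix $x$ and put $g(y)=\langle\varphi_{j,y},\psi_x\rangle$. Then $|g|\le1$ and
$g(x)=\|\psi_x\|^2$. Responses of trapped states lie in $\cV_j$, so $g$ vanishes
on those states. Since $\psi_x$ lies in $\cE_j$ and is orthogonal to
$\widehat h_{j,z}$,
\[
 \big|\E[g(X)\ind\{Z=z\}]\big|=|\langle h_{j,z},\psi_x\rangle|
 =|\langle\Pi_jh_{j,z}-\widehat h_{j,z},\psi_x\rangle|\le\tau .
\]
Thus $|\E[g(X)\mid Z]|\le2^L\tau=n^{-2k}$. Proposition~\ref{prop:detect} gives
$(\E[g(X)^2])^2\le10n^{3-3k}\le\theta^4$. Therefore
\[
 \Pr[X=x]\,\|\psi_x\|^2\le\E|g(X)|\le\theta .
\]
Summing \eqref{eq:loss} yields $d_1\le mn\theta=\epsilon/4$. Also
$\tau^2\le n^{-3k}\le\theta^4\le\epsilon/4$, so
\[
 \|F-\widehat h_{0,\varnothing}\|^2
 =d_1+\|\Pi_0F-\widehat h_{0,\varnothing}\|^2\le\epsilon/2 .
\]
Every misclassified word has squared error at least one.
\end{proof}

\section{Sample size and bit cost}\label{sec:cost}
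Define the integers
\[
 M=2^L+K^{2K+2},\qquad S=16mM^2/\tau^2,\qquad q=8M/\tau .
\]
Minimality of $k$ gives $n^{3k}\le10n^6\theta^{-4}\le\theta^{-12}$, and hence
$2^L\le2n^{8kC}\le2\theta^{-32C}$. So $M,S,q$ are polynomial in $nm/\epsilon$
for fixed $\beta$.

\paragraph{Estimating a projection.}
Each $\cV_j$ is stored through its at most $M$ generators, whose norms we keep
at most $2$. Multiplying the generators of $\cV_{j+1}$ by the indicator of a
first letter gives at most $2M$ generators $e_\alpha$ of $\cE_j$, again of norm
at most $2$.

Split $S$ fresh examples as $(U_iV_i,Y_i)$ with $|U_i|=j$, and consider the
linear functional
\[
 \Lambda_z(e)=\frac1S\sum_{i=1}^SY_i\,\ind\{U_i\text{ ends in }z\}\,e(V_i)
 \qquad(e\in\cE_j).
\]
There is a unique $\widetilde h\in\cE_j$ with
$\langle\widetilde h,e\rangle=\Lambda_z(e)$ for all $e\in\cE_j$. Hence the system
\begin{equation}\label{eq:system}
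 \sum_{\alpha'}\langle e_\alpha,e_{\alpha'}\rangle\,c_{\alpha'}
 =\Lambda_z(e_\alpha)\qquad\text{for all }\alpha
\end{equation}
is consistent, and every solution satisfies
$\sum_\alpha c_\alpha e_\alpha=\widetilde h$. Solve it and round each
$c_\alpha$ down to a multiple of $1/q$. This moves the function by at most
$4M/q=\tau/2$. Let $\widehat h_{j,z}$ be the rounded function if its norm is at
most $2$, and zero otherwise.

Condition on the earlier batches, which fix $\cE_j$. For a unit vector
$e\in\cE_j$, the variable $\Lambda_z(e)$ has mean $\langle h_{j,z},e\rangle$ and
variance at most $1/S$. Summing over an orthonormal basis gives
\[
 \E\|\widetilde h-\Pi_jh_{j,z}\|^2\le2M/S ,
\]
whatever the conditioning of \eqref{eq:system}. By Markov's inequality and a
union bound over at most $mM$ pairs $(j,z)$, all these errors are at most
$\tau/2$ with probability at least $1-8mM^2/(S\tau^2)=1/2$. On that event the
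rounded functions have norm at most $1+\tau\le2$, and Lemma~\ref{lem:sweep}
applies.

\paragraph{Bit lengths.}
A generator of $\cV_j$ is stored as its coefficient vector on the $e_\alpha$.
For a small test the coefficients are zeros and ones. All generators can be
evaluated along a given word in one pass from right to left. Their inner
products are computed from those at position $j+1$, using
$\langle e,e'\rangle=\frac12\sum_a\langle e(a\,\cdot),e'(a\,\cdot)\rangle$.

By induction, a generator of $\cV_j$ takes values in $q^{-(m-j)}\mathbb Z$. Its
norm is at most $2$, so these values have magnitude at most $2^{1+m/2}$. On
every sample, the entries of \eqref{eq:system} thus have $O(m\log q+\log S)$
bits. This bound does not depend on the sizes of the earlier coefficients. Each
system is therefore solved in polynomial time, and its solution has polynomial
length. Both the sweep and the evaluation of a candidate take polynomially many
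bit operations.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:spectral} bounds the probability of
$\mathcal G_{n,\beta}$, whose definition does not involve
$s,\xi,m,\epsilon$ or $\gamma$. On such a table, each sweep gives risk at most
$\epsilon/2$ with probability at least $1/2$. All $J$ sweeps fail with
probability at most $\gamma/2$.

Use $\lceil8\epsilon^{-2}\log_2(4J/\gamma)\rceil$ examples in the last batch. By
Hoeffding's inequality, all $J$ empirical risks are accurate to $\epsilon/4$
except with probability $\gamma/2$. Outside these two failures the chosen
candidate has risk at most $\epsilon$. The sweeps use $JmS$ examples, and their
running time was bounded above.
\end{proof}

\section{Related work}
\paragraph{The original proof.}
Theorem~\ref{thm:main} is Theorem~1 of Cheng~\cite{Cheng}. We use no result of
that paper, but we owe it several ideas. The comparison of two consecutive
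windows is its Section~3. Killed kernels on states and pairs, and the separation
of their Perron roots, appear in its Appendix~C. Estimate (S3) there, used for
the closed components, is the closest predecessor of
Proposition~\ref{prop:detect}. Orthogonalizing against the responses of a small
automaton comes from its Section~5. The exposure of named states and returns,
the escape from boundedly many fully read states in Lemma~\ref{lem:private}, and
the birthday argument of Lemma~\ref{lem:meeting} adapt its Appendices~A and~D.

The savings come from two changes. The involution replaces the four-source
moment computation, the heat-kernel and fiber bounds, concentration under row
edits, and the perturbation from a resampled table. The backward sweep makes
detection sufficient for learning. It replaces the product estimator, the
dictionary, the decoder, the bounds on stationary masses and the separate
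learner for closed components.

\paragraph{Other work on random automata.}
Earlier learners receive more than one bit per word: outputs along the whole
walk in Freund et al.~\cite{Freund}, and the final state in Angluin and
Chen~\cite{AC}. Quattropani and Sau~\cite{QS} studied the meeting of two walks
driven by independent words.

\paragraph{Switching and spectral gaps.}
Exchanging the tails of two paths to cancel terms of a determinant is the device
of Karlin and McGregor~\cite{KM}, Lindstr\"om~\cite{Lindstrom}, and Gessel and
Viennot~\cite{GV}. Our paths need not intersect, because we also switch edges of
the random graph, in the manner of McKay~\cite{McKay}. Cancellation at edges
traversed only once is familiar from the trace method. That method gives
spectral gaps for random permutations acting on tuples~\cite{FJRST} and for
sparse random digraphs~\cite{Coste}. Bordenave, Chafa\"i and
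Garc\'ia-Zelada~\cite{BCG} control the spectral radius of a matrix with
independent entries through second moments of sums of minors.

\paragraph{Low-rank sequence models.}
A sweep of nested projections whose squared losses add is the principle of
Oseledets' tensor-train decomposition~\cite{Oseledets}. Hur et al.~\cite{Hur}
estimate tensor trains from samples by sketching, and our window responses are
sketches in their sense. The spectral algorithm of Hsu, Kakade and
Zhang~\cite{HKZ} uses similar moments, with a sample bound that depends on a
least singular value. Our sweep needs no lower bound on how far apart the
responses of different states are.

\section{Discussion and open problems}
The predictor thresholds a product of rational matrices and is not presented as
a deterministic automaton. Theorem~\ref{thm:main} allows this, as does its
original statement. We have not reproved the other results of \cite{Cheng}, such
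as the exponential meeting law and exact recovery on typical tables.

We also claim no gain in efficiency. The degree of our polynomial is $O(C)$,
which is very large and grows exponentially in $\beta$. This growth comes from
the time a walk may need to leave a set of $K$ states with a single exit. Could
such sets be absorbed into the small tests, as the closed ones are? That would
be a step toward Cheng's question of a degree independent of $\beta$.

\clearpage
\appendix
\noindent\textbf{Proof route for Proposition~\ref{prop:spectral}.}
\[
\begin{gathered}
 \underbrace{\text{private steps}}_{\text{Lemma~\ref{lem:private}}}
 \ \longrightarrow\
 \underbrace{\text{small minors}}_{\text{Lemma~\ref{lem:minors}}}
 \ \xrightarrow{\ \text{Lemma~\ref{lem:linear}}\ }\
 \text{decay \eqref{eq:decay}},\\[4pt]
 \text{decay \eqref{eq:decay}}\ +\
 \underbrace{\text{late meetings}}_{\text{Lemma~\ref{lem:meeting}}}
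 \ \longrightarrow\ \text{gap \eqref{eq:gap}}.
\end{gathered}
\]
In both appendices the table is random and $n$ is sufficiently large in terms
of $\beta$.

\section{Switching paths in the random table}\label{app:switch}
Fix $d\in\{1,2\}$ and two $d$-tuples of states $x,x'$. A \emph{configuration}
consists of a table $f$ and four words $w_1,\ldots,w_4$ of length $R$. We draw it
uniformly. Run $w_1,w_3$ from $x$ and $w_2,w_4$ from $x'$. This gives $4d\le8$
\emph{walks}, one for each word and coordinate. When $d=2$, the two walks of a
word are \emph{partners}.

At step $t$, a walk reads the cell given by its state at time $t-1$ and the
$t$th letter of its word. Call $t\in[R]$ \emph{private} if every cell read at
step $t$ is read exactly once among all $4dR$ reads. A configuration is
\emph{switchable} if it has more than $2K$ private steps.

\subsection{Live walks have private steps}
\begin{lemma}\label{lem:private}
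The probability that all four final tuples are live and the configuration is
not switchable is at most $n^{-r}$.
\end{lemma}

\begin{proof}
Order the reads by word, then by step, then by coordinate. A read is
\emph{fresh} if its cell has not been read earlier, and \emph{stale} otherwise.
A state is \emph{named} if it is a coordinate of $x$ or $x'$, or the content of
a cell already read. It is \emph{full} once both its cells have been read. A
\emph{return} is a fresh read whose content was already named.

Given the words and the earlier reads, the content of a fresh cell is uniform.
There are at most $8R$ reads and $8R+4$ named states, so
\begin{equation}\label{eq:returns}
 \Pr[\text{more than $r$ returns}]
 \le\Big(\frac{8R(8R+4)}n\Big)^{r+1}=o(n^{-r}).
\end{equation}
Consider a configuration with at most $r$ returns that is not switchable and has
live final tuples. Its tuples are then live at all times. We make three counts.

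\emph{At most $K$ states become full.} Let $v$ be the final number of named
states. A fresh read either names a state or is a return, so at most $v+r$ cells
are read. Every named state has a read cell, with the possible exception of the
at most $8$ final positions. A full state has one more. Hence at most $r+8=K$
states are full.

\emph{Along the walks, the stale reads form at most $K$ maximal runs in total.}
Suppose a walk names a new state. Before its next read there is at most one
other read, made by its partner from a state named earlier. Its next read is
therefore fresh. So a run of stale reads begins at step $1$ or just after a
return by the same walk. There are at most $8+r$ such beginnings.

\emph{At least $(R-2K)/2$ reads are stale.} A step that is not private contains
a stale read, or the first read of a cell that is read again. A stale read
accounts for at most two steps in this way: its own and that of the first read
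of its cell.

Some walk thus makes at least $(R-2K)/(2K)$ consecutive stale reads. Delete from
this run the at most $K$ steps of its word in which a state becomes full. One of
the at most $K+1$ remaining intervals has length at least
\[
 \frac{R}{2K(K+1)}-2\ge\frac R{2(K+1)^2}.
\]
Call a block of $K+1$ consecutive steps of a walk \emph{idle} if
\begin{itemize}
\item at its beginning the walk is at a free state and at most $K$ states are
full, and
\item throughout it the walk makes only stale reads and stays distinct from its
partner, and no state becomes full.
\end{itemize}
We have found $\ell=\lfloor R/(2(K+1)^3)\rfloor$ consecutive idle blocks in one
walk.

Now return to a uniform configuration, and fix a walk and a block. Condition on
the whole table and on all letters that precede the block in our order. This
determines which earlier blocks are idle and whether the first requirement
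holds. Suppose it holds. More than $K$ states are then reachable from the
position of the walk, so one of them is not full. A shortest route to such a
state has at most $K$ letters, because the earlier states on it are distinct and
full.

Let the block begin with this route. If its last state is still not full on
arrival, let the next letter select a cell there that is unread at that moment.
This prescribes at most $K+1$ letters, so it happens with conditional
probability at least $2^{-K-1}$. When it does, a state has become full, or the
partner occupies the same state, or the walk makes a fresh read. In each case
the block is not idle.

There are at most $8R$ choices of a walk and a first step. By the choice of $C$,
the probability of $\ell$ consecutive idle blocks is at most
\[
 8R\,(1-2^{-K-1})^\ell
 \le16R\exp\Big(-\frac{R}{2^{K+2}(K+1)^3}\Big)\le16R\,n^{-K-1}=o(n^{-r}).
\]
Adding \eqref{eq:returns} proves the lemma.
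\end{proof}

\subsection{Cancellation in the second moment of a minor}
\begin{lemma}[Small minors]\label{lem:minors}
With probability $1-o(n^{-\beta})$, all $2\times2$ minors of $P^R$ and $Q^R$ have
absolute value at most $n^{-10}$.
\end{lemma}

\begin{proof}
Fix $d$-tuples $x,x',y,y'$. Let $A(f)$ be the indicator that $y$ and $y'$ are
both live, and put
\[
\begin{aligned}
 \chi(f,w,w')={}&\ind\{f_w(x)=y,\ f_{w'}(x')=y'\}\\
               &-\ind\{f_w(x)=y',\ f_{w'}(x')=y\}.
\end{aligned}
\]
Set $\Delta(f)=A(f)\,\E_{w,w'}\chi(f,w,w')$, with independent words of length
$R$. Whenever $x,x',y,y'$ are all live, $\Delta(f)$ is the minor with rows $x,x'$
and columns $y,y'$. Over a uniform configuration,
\begin{equation}\label{eq:moment}
 \E\,\Delta^2=\E\big[A(f)\,\chi(f,w_1,w_2)\,\chi(f,w_3,w_4)\big].
\end{equation}

\emph{The involution.} Take a switchable configuration, with first private step
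$t$. For each $i\le d$, exchange the contents of the two cells read at step $t$
by the $i$th walks of $w_1$ and $w_2$. Also exchange the letters of $w_1$ and
$w_2$ in positions $t+1,\ldots,R$.

No other read touches the altered cells. The walks of $w_3$ and $w_4$ are
therefore unchanged. The $i$th walks of $w_1$ and $w_2$ keep their states through
time $t-1$ and trade them from time $t$ on. Each step reads the same multiset of
cells as before, so the private steps are the same. The operation is thus an
involution on switchable configurations. It reverses the sign of
$\chi(f,w_1,w_2)$ and preserves $\chi(f,w_3,w_4)$.

\emph{The trapped states are preserved.} Let a state be trapped in one of the
two configurations, and let $O$ be the set of states reachable from it there.
Suppose an altered cell belonged to a state of $O$. The walk reading it would
stay in $O$ from time $t-1$ on. That walk reads more than $2K$ different cells
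at the private steps, none of which precedes $t$. But $O$ has at most $2K$
cells. So the two tables agree on $O$, and the state is trapped in both. In
particular, $A(f)$ is preserved.

The switchable configurations consequently contribute zero to
\eqref{eq:moment}. The integrand has absolute value at most one and vanishes
unless all four final tuples are live. Lemma~\ref{lem:private} gives
$\E\,\Delta^2\le n^{-r}$, so $\Pr[|\Delta|>n^{-10}]\le n^{20-r}$. There are at
most $2n^8$ choices of $d,x,x',y,y'$, and $2n^{28-r}=o(n^{-\beta})$.
\end{proof}

\section{From minors and meetings to the spectrum}\label{app:spectrum}
\subsection{Small minors leave one slow mode}
\begin{lemma}\label{lem:linear}
Let $T$ be a substochastic matrix of order $N$, where $1\le N\le n^2$, with
spectral radius $\mu$. If all $2\times2$ minors of $T^R$ have absolute value at
most $n^{-10}$, then $\|T^{kD}(T-\mu I)\|_\infty\le2n^{-3k}$ for every $k\ge1$.
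\end{lemma}

\begin{proof}
Choose a probability row vector $\nu$ with $\nu T=\mu\nu$, and put $B=T^R$. Let
$\phi$ satisfy $\nu\phi=0$ and $\|\phi\|_\infty\le1$. Summing the minors against
$\phi$ gives, for all indices $i,a,b$,
\[
 |(B\phi)_iB_{ab}-B_{ib}(B\phi)_a|\le Nn^{-10}.
\]
First multiply by $\nu_a$ and sum over $a$ and $b$, using $\nu B\ind=\mu^R$ and
$\nu B\phi=0$. Then, separately, set $b=a$ and sum over $a$. The results are
\[
 \mu^R|(B\phi)_i|\le N^2n^{-10},\qquad
 |(B\phi)_i\operatorname{tr}B-(B^2\phi)_i|\le N^2n^{-10}.
\]
Since $|\operatorname{tr}B|\le N\mu^R$, they imply
$\|B^2\phi\|_\infty\le2N^3n^{-10}\le n^{-3}$.

Thus $T^D=B^2$ contracts the $T$-invariant subspace $\{\phi:\nu\phi=0\}$ by a
factor $n^{-3}$. The matrix $T-\mu I$ has norm at most $2$ and maps into this
subspace. Iterating $k$ times proves the claim.
\end{proof}

\subsection{Meetings after a prescribed history}
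\begin{lemma}[Late meetings]\label{lem:meeting}
With probability $1-o(n^{-\beta})$, for every word of length $2D+1$ there are two
states whose walks are distinct after $D$ letters, coincide after $D+1$ letters,
and end at a free state.
\end{lemma}

\begin{proof}
Fix the word and append $K$ zeros, giving length $\ell=2D+1+K$. Put
$N=\lceil n^{2/3}\rceil$ and make $2N$ successive trials. A trial starts at the
least state not yet visited and follows the word. It stops at once if it arrives
at a state visited before, in this or an earlier trial. It is \emph{complete} if
this never happens.

Every cell is read for the first time, so its content is uniform. At most
$2N(\ell+1)<n$ states are ever visited. Given the past, a trial therefore fails
to be complete with probability at most $p=2N\ell(\ell+1)/n=o(1)$. Except with
probability $2^Np^{N/2}\le2^{-N}$, at least $N/2$ of the first $N$ trials are
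complete. Mark the states they occupy at time $D+1$; these are distinct.

Each of the last $N$ trials makes $D$ steps without stopping and then lands on a
marked state with conditional probability at least $(1-p)N/(2n)\ge N/(4n)$. The
probability that none does is at most $\exp(-n^{1/3}/4)$. If one does, take its
start and the start of the complete trial that it hits. Their walks first meet at
time $D+1$. The common state at time $2D+1$ is free, because the complete trial
visits $K$ further distinct states.

A union bound over the $2^{2D+1}=n^{O_\beta(1)}$ words finishes the proof.
\end{proof}

\subsection{Separating the two decay rates}
\begin{proof}[Proof of Proposition~\ref{prop:spectral}]
Fix a table satisfying the conclusions of Lemmas~\ref{lem:minors}
and~\ref{lem:meeting}. By averaging, one ordered pair $(x,y)$ serves in
Lemma~\ref{lem:meeting} for at least a fraction $n^{-2}$ of the words. Along
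those words it is live through time $D$, since both coordinates later reach a
free state. In particular $P$ and $Q$ are nonempty, and Lemma~\ref{lem:linear}
gives \eqref{eq:decay}.

Let $p(i,j)$ be the probability that this pair is live after $i$ letters and its
first coordinate is free after $i+j$ letters. Then
\[
 p(i,j)=\sum_{(x',y')\text{ live}}Q^i\big((x,y),(x',y')\big)\,(P^j\ind)(x').
\]
Taking $k=1$ in \eqref{eq:decay} gives
\[
 p(D,D+1)\le\sigma\,p(D,D)+2n^{-3},\qquad
 p(D+1,D)\ge\rho\,p(D,D)-2n^{-3}.
\]
The event defining $p(D+1,D)$ is contained in the event defining $p(D,D+1)$. The
words selected above belong to the latter and not to the former. Hence
\[
 n^{-2}\le p(D,D+1)-p(D+1,D)\le(\sigma-\rho)\,p(D,D)+4n^{-3}.
\]
Since $0\le p(D,D)\le1$, this proves \eqref{eq:gap} for $n\ge8$.
\end{proof}

\end{document}
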